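# A short proof of a hazard rate inequality for testing partial conjunction hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial conjunction (PC) $p$-values measure the evidence that a finding recurs in several studies. Dickhaus, Heller, Hoang and Rinott showed that Fisher's PC $p$-value, when selected for being at most $\tau$ and then divided by $\tau$, is still a valid $p$-value. Their main theorem, on which this rests, bounds a partial sum of order statistics by a gamma variable in the hazard rate order. We prove that theorem by one change of scale. The proof uses only that the partial sum is monotone, homogeneous, and at most the sum of the null variables. The same argument settles their conjecture on non-uniform null $p$-values and their question on Stouffer's combining method.

## 1. Introduction

Consider $n$ independent studies of one scientific question, for instance $n$ cohorts in which the same genotype is tested for association with a disease. Study $i$ supplies a $p$-value $p_i$ for its null hypothesis $H_i$. The partial conjunction (PC) null hypothesis $H^{r/n}$ of Benjamini and Heller (2008) states that at least $\ell=n-r+1$ of the $H_i$ are true. Rejecting it establishes an effect in $r$ or more studies.

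Section 1.1 explains how selection among such tests leads to a hazard rate inequality, and describes the existing proof. Section 1.2 summarizes what is new here.

### 1.1. Testing partial conjunction hypotheses after selection

Put $X_i=-\log p_i$, with order statistics $X_{(1):n}\le\dots\le X_{(n):n}$. Fisher's PC $p$-value is
$$
p^{r/n}=\bar G_\ell\big(X_{(1):n}+\dots+X_{(\ell):n}\big), \tag{1}
$$
where $\bar G_\ell$ is the survival function of the $\mathrm{Gamma}(\ell,1)$ distribution.

When many PC hypotheses are tested, most of these $p$-values tend to be large. The procedure `CoFilter` of Dickhaus et al. (2021) therefore discards those above a threshold $\tau$ and divides the others by $\tau$. For this to be justified at every threshold, a null $p$-value $p$ must satisfy $\mathbb P(p/\tau\le u\mid p\le\tau)\le u$ for all $u,\tau\in(0,1]$ with $\mathbb P(p\le \tau)>0$. Equivalently,
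$$
\mathbb P(p\le x)/x \ \text{ is nondecreasing in } x\in(0,1]. \tag{2}
$$
We call such a $p$-value *conditionally valid*. This is the uniform validity of Zhao, Small and Su (2019); see also Ellis, Pecanka and Goeman (2020). Sood (2024) studies the stronger property of having a nondecreasing null density.

Dickhaus et al. (2021) obtain (2) for $p^{r/n}$ from the inequality stated below as Theorem 2.1. Their proof, for which they acknowledge an essential contribution by Yaming Yu, is the only one we know of. It pairs the order statistics of the null variables with those of the remaining ones. After conditioning, it writes the partial sum as the lower envelope of $\ell+1$ linear functions of $X_1+\dots+X_\ell$ and locates the breakpoints. On each segment it verifies that a ratio of truncated gamma densities is log-concave and applies a theorem of Yu (2009). The segments are then joined and the conditioning is removed.

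### 1.2. Contributions

Our main contribution is the proof in Section 2.1. We keep one ingredient of the earlier proof: the classical independence of a sum of iid exponential variables from their proportions, also used by Yu (2009, Section 3). The rest is replaced by measuring all variables in units of the level $t$ at which the tails are compared. The ratio of the two tails then becomes an average of a nondecreasing function. Raising $t$ lowers the function and moves the averaging weight to the left, so the ratio cannot increase.

Sections 2.2 and 2.3 reuse this proof to answer two questions from Section 7 of Dickhaus et al. (2021). They are not needed for the main theorem.

## 2. Main theorem and proof

For random variables $A$ and $B$, with $\mathbb P(B>t)>0$ for all $t$, the *hazard rate order* $A\le_{hr}B$ means that $\mathbb P(A>t)/\mathbb P(B>t)$ is nonincreasing in $t\in\mathbb R$.

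**Theorem 2.1** (Dickhaus et al., 2021, Theorem 3.1). *Let $1\le\ell\le n$, and let each of $X=(X_1,\dots,X_\ell)$ and $Z=(Z_1,\dots,Z_\ell)$ have iid $Exp(1)$ coordinates. Let $Y=(X_{\ell+1},\dots,X_n)$ be independent of $X$, with an arbitrary joint distribution on $[0,\infty]^{n-\ell}$. Then*
$$
X_{(1):n}+\dots+X_{(\ell):n}\ \le_{hr}\ Z_1+\dots+Z_\ell. \tag{3}
$$

The proof is in Section 2.1. We first record the statistical consequence.

**Corollary 2.2** (Dickhaus et al., 2021, Corollary 3.2). *If $\ell$ of the $p_i$ are iid uniform on $[0,1]$ and are jointly independent of the others, then $p^{r/n}$ is conditionally valid.*

*Proof.* Let $T$ be the left side of (3), and let $x=\bar G_\ell(t)$ with $t\ge0$. Then
$$
\mathbb P(p^{r/n}\le x)/x=\mathbb P(T\ge t)/\bar G_\ell(t).
$$
The right side is the left limit at $t$ of a function that is nonincreasing by (3). It is therefore nonincreasing in $t$, and so nondecreasing in $x$. $\square$

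### 2.1. Proof of Theorem 2.1

*Proof.* Let $\varphi(x)$ be the sum of the $\ell$ smallest coordinates of an $n$-vector $x$. It is nondecreasing in each coordinate, and $\varphi(cx)=c\varphi(x)$ for $c>0$. Put
$$
T=\varphi(X,Y),\qquad S=X_1+\dots+X_\ell,\qquad U=X/S.
$$
We must show that $\mathbb P(T>t)/\mathbb P(S>t)$ is nonincreasing. Since $0\le T\le S$, this right-continuous ratio equals $1$ for $t<0$ and never exceeds $1$. So it suffices to consider $t>0$.

The substitution $x=su$ turns $e^{-(x_1+\dots+x_\ell)}dx$ into $s^{\ell-1}e^{-s}\,ds\,du_1\cdots du_{\ell-1}$. Hence $S$ has density proportional to $s^{\ell-1}e^{-s}$ and is independent of $(U,Y)$. Given $S>t$, the variable $S/t$ thus has the probability density
$$
w_t(v)\ \propto\ v^{\ell-1}e^{-tv},\qquad v>1.
$$
By homogeneity, $T/t=\varphi\big((S/t)U,\,Y/t\big)$. As $T\le S$, we get
$$
\frac{\mathbb P(T>t)}{\mathbb P(S>t)}=\mathbb P(T/t>1\mid S>t)=\int_1^\infty g_t(v)\,w_t(v)\,dv, \tag{4}
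$$
where
$$
g_t(v)=\mathbb P\big(\varphi(vU,\,Y/t)>1\big).
$$
Because $\varphi$ is monotone, $g_t(v)$ is nondecreasing in $v$ and nonincreasing in $t$.

Let $0<t<t'$. The densities $w_t$ and $w_{t'}$ both integrate to one, and $w_t/w_{t'}\propto e^{(t'-t)v}$. So there is a $v_0>1$ such that $w_t(v)-w_{t'}(v)$ has the sign of $v-v_0$. Therefore
$$
\int g_tw_t-\int g_{t'}w_{t'}\ \ge\ \int g_t\,(w_t-w_{t'})\ =\ \int\big(g_t-g_t(v_0)\big)(w_t-w_{t'})\ \ge\ 0, \tag{5}
$$
since the two factors in the last integrand never have opposite signs. By (4), this is the claim. $\square$

*Remark.* (i) The last two steps of (5) are the textbook argument for families with monotone likelihood ratio (Lehmann and Romano, 2005, Lemma 3.4.2). They show that $S/t$, given $S>t$, decreases stochastically in $t$. This is a form of the familiar fact that gamma distributions have an increasing generalized failure rate; see Lariviere (2006) for that notion.

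(ii) The gamma version noted by Dickhaus et al. (2021) has the same proof. Let $X_1,\dots,X_\ell$ be independent gamma variables with shapes $\alpha_i>0$ and a common scale, which we may take to be $1$. Then $S$ is again independent of $U$. The only change is that $v^{\ell-1}$ becomes $v^{a-1}$, with $a=\sum_i\alpha_i$, and this factor cancels in $w_t/w_{t'}$. Thus
$$
T\le_{hr}\mathrm{Gamma}(a,1)\le_{hr}\mathrm{Gamma}(\alpha,1)\qquad\text{for all }\alpha\ge a.
$$
The second relation holds because the likelihood ratio order $\le_{lr}$ implies $\le_{hr}$ (Shaked and Shanthikumar, 2007, Theorem 1.C.1).

### 2.2. A result for conservative null $p$-values

Under a composite null hypothesis, $p_i$ need not be uniform. It turns out that (2) is all we need to assume.

**Proposition 2.3.** *If $\ell$ of the $p_i$ are independent, conditionally valid, and jointly independent of the others, then $p^{r/n}$ is conditionally valid.*

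*Proof.* For these $\ell$ indices and $t\ge0$, we have $e^t\,\mathbb P(X_i>t)=\mathbb P(p_i<x)/x$ with $x=e^{-t}$. Taking left limits in (2) shows that this is nonincreasing in $t$ and at most $1$. Hence $X_i\le_{hr}Exp(1)$. Theorem 2.4 below gives (3), and we conclude as in Corollary 2.2. $\square$

**Theorem 2.4.** *Theorem 2.1 remains true when $X_1,\dots,X_\ell$ are any independent nonnegative variables with $X_i\le_{hr}Exp(1)$.*

*Proof.* We use the standard device of representing excess hazard by independent censoring. On $[0,\infty)$, the function $e^t\,\mathbb P(X_i>t)$ is nonincreasing, right-continuous and at most $1$. It therefore equals $\mathbb P(C_i>t)$ for some $C_i$ with values in $[0,\infty]$. Take $C_1,\dots,C_\ell,Z,Y$ independent. Then $(X,Y)$ has the same distribution as $(Z\wedge C,Y)$, where $\wedge$ is the coordinatewise minimum.

Now put $S=\sum_iZ_i$, $U=Z/S$ and $T=\varphi(Z\wedge C,Y)$. We still have $0\le T\le S$, and (4) holds with
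$$
g_t(v)=\mathbb P\big(\varphi\big((vU)\wedge(C/t),\,Y/t\big)>1\big).
$$
This is nondecreasing in $v$ and nonincreasing in $t$, so (5) applies. $\square$

Dickhaus et al. (2021, Section 7) ask for (3) under the hypothesis $X_i\le_{lr}Exp(1)$, which covers one-sided tests in exponential families. Since $\le_{lr}$ implies $\le_{hr}$, Theorem 2.4 confirms their conjecture. It also contains their separately proved Theorem 3.4 on Lehmann alternatives, because $cZ_1\le_{hr}Z_1$ for $0\le c\le1$.

### 2.3. A result for Stouffer's combining method

In this subsection the $p_i$ take values in $(0,1)$, and $X_i=\Phi^{-1}(1-p_i)$, where $\Phi$ is the standard normal distribution function. Stouffer's PC $p$-value is
$$
1-\Phi\big(\varphi(X_1,\dots,X_n)/\sqrt\ell\,\big).
$$
A shift now takes the place of the change of scale.

**Proposition 2.5.** *Under the hypotheses of Proposition 2.3, Stouffer's PC $p$-value is conditionally valid.*

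*Proof.* Number the $\ell$ distinguished $p$-values first, and let $Z_1,\dots,Z_\ell$ be iid $N(0,1)$. For $i\le\ell$, property (2) shows that $\mathbb P(X_i>t)/\mathbb P(Z_i>t)$ is nonincreasing. This ratio is right-continuous and tends to $1$ as $t\to-\infty$, so it is the survival function of some $C_i$ with values in $(-\infty,\infty]$. As before, we may replace $(X,Y)$ by $(Z\wedge C,Y)$, with $C_1,\dots,C_\ell,Z,Y$ independent.

The mean $\bar Z$ is independent of the residuals $R=(Z_i-\bar Z)_{i\le\ell}$, and $M=\varphi(Z\wedge C,Y)/\ell$ satisfies $M\le\bar Z$. Subtracting $t$ from every coordinate lowers $\varphi/\ell$ by $t$. Conditioning on $\bar Z=t+v$ thus gives, for every real $t$,
$$
\frac{\mathbb P(M>t)}{\mathbb P(\bar Z>t)}=\int_0^\infty g_t(v)\,w_t(v)\,dv,
$$
where $w_t$ is the probability density on $(0,\infty)$ proportional to $e^{-\ell v^2/2-\ell tv}$, and
$$
g_t(v)=\mathbb P\big(\varphi\big((R+v)\wedge(C-t),\,Y-t\big)>0\big).
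$$
Again $g_t(v)$ is nondecreasing in $v$ and nonincreasing in $t$, and $w_t/w_{t'}\propto e^{\ell(t'-t)v}$. So (5), with integrals over $(0,\infty)$, yields $M\le_{hr}\bar Z$. Stouffer's PC $p$-value is the survival function of $\bar Z$ evaluated at $M$, and (2) follows as in Corollary 2.2. $\square$

## 3. Discussion

Order statistics enter the proof of Theorem 2.1 only through three properties of $\varphi$: it is nondecreasing, it is homogeneous of degree one, and $0\le\varphi(x,y)\le x_1+\dots+x_\ell$. The inequality holds for every measurable statistic with these properties. This is why censoring the null variables required no new argument.

Our results concern one PC $p$-value conditioned on its own selection. Error control over many PC hypotheses also depends on their joint distribution, for which we refer to Dickhaus et al. (2021, Section 4). Those authors also ask about Simes' combining method, which we have not treated.

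## References

Benjamini, Y. and Heller, R. (2008). Screening for partial conjunction hypotheses. *Biometrics* **64**, 1215–1222.

Dickhaus, T., Heller, R., Hoang, A.-T. and Rinott, Y. (2021). A procedure for multiple testing of partial conjunction hypotheses based on a hazard rate inequality. arXiv:2110.06692. Statements, numbering and comparisons refer to the preprint version with this title and these four authors.

Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. *Biostatistics* **21**, e65–e79.

Lariviere, M. A. (2006). A note on probability distributions with increasing generalized failure rates. *Operations Research* **54**, 602–604.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer, New York.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer, New York.

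Sood, A. (2024). Selective inference is easier with p-values. arXiv:2411.13764.

Yu, Y. (2009). Stochastic ordering of exponential family distributions and their mixtures. *Journal of Applied Probability* **46**, 244–254.

Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *Journal of the American Statistical Association* **114**, 1291–1304.
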